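# The Cost of Mailbox Order in Erlang-Style Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Osualdo, Kochems and Ong verify Erlang programs through *Actor Communicating Systems* (ACS), whose mailboxes they replace by counters because ordered mailboxes are Turing powerful. We determine when the order can be kept, and at what cost, for ACS in which finitely many processes have reliable ordered mailboxes and the rest remain counter-abstracted.

Call a receive *blind* if it removes the oldest message matching a pattern without learning which message that was. A single receive that is not blind can encode a queue machine. If all receives on ordered mailboxes are blind, we show that coverability is decidable and TOWER-complete.

The complexity is governed by a *rank* that measures how the patterns overlap. For every fixed family of blind receives of rank $r$, used together with any number of counters, coverability is $(r+1)$-EXPSPACE-complete. The counter abstraction is exact precisely at rank $0$, and reachability is undecidable from rank $1$ on. In particular, when every receive names one message or is a discarding wildcard, each ordered mailbox that uses the wildcard costs exactly one exponential.

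## 1. Introduction

This paper concerns the order of messages in an Erlang mailbox. An Erlang `receive` extracts the oldest message that matches one of its patterns and leaves the others in place. D'Osualdo, Kochems and Ong [10] call this discipline First-In-First-Firable-Out (FIFFO). Their verification method abstracts a program to an ACS, which has finitely many control states, messages and classes of processes. It then forgets the order in every mailbox. What remains is a vector addition system (VAS), for which coverability is EXPSPACE-complete [16, 18].

Forgetting the order causes false alarms, and some of them survive every refinement of the flow analysis (Example 1). We ask how far this last step of the method can be improved.

**Challenges.** The reason given in [10, §3] for dropping the order is that one process with a FIFFO mailbox can simulate a queue automaton. That simulation uses a receive which tells two messages apart. It does not apply to receives such as

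```erlang
receive {log, _} -> ... end      receive {log, error} -> ... end
```

Neither receive reveals anything about the mailbox beyond the presence of a match. Their combination is nevertheless sensitive to order, since the first may take the message that the second needs.

**Blind Receives and Rank.** We call such receives *blind*, and assign a natural number, the *rank*, to each finite family of patterns. Rank $0$ means that distinct patterns are disjoint. The two patterns above have rank $1$.

Our main result, Theorem 3, classifies every fixed finite set of receive constructs, used by a finite-control process that can send to itself. A *counter* is an additional message that is matched only by its own name.

| Receive constructs | Counter abstraction | Coverability with counters | Coverability without counters | Reachability |
|---|---|---|---|---|
| all blind, rank $0$ | exact | EXPSPACE-complete | NL-complete | decidable |
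| all blind, rank $r\ge1$ | not exact | $(r+1)$-EXPSPACE-complete | $(r-1)$-EXPSPACE-complete | undecidable |
| not all blind | not exact | undecidable | undecidable | undecidable |

The first and last rows follow from classical results. The middle row is our contribution. Its $(r+1)$-EXPSPACE upper bound holds for all blind systems of rank at most $r$, with any finite number of ordered mailboxes and unbounded creation of counter-abstracted processes. Without a bound on the rank, coverability is TOWER-complete. Hence no elementary-time translation to VAS coverability is exact on blind systems.

**Proof Ideas.** For the upper bound, we show that the order of two kinds of message stops mattering once both are abundant. This yields an induction in the style of Rackoff [18] in which only $r$ stages cost an exponential.

For the lower bound, we show that any two distinct overlapping patterns implement a perfect queue, provided the queue is eventually emptied. A safety property cannot test for emptiness. However, a queue of length $N$ can count to $2^N$, and can therefore supervise the emptying of a queue of length $2^N$.

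**Outline.** Section 2 describes selective receive, and Section 3 defines ordered ACS and their rank. Sections 4 and 5 give the upper and lower bounds, which Section 6 combines. Sections 7 and 8 discuss limitations and earlier work. The two longer proofs are in the appendices.

**Notation.** We write $w\sqsubseteq w'$ if $w$ is obtained from $w'$ by deleting letters. Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE allows space $\exp_k(\mathrm{poly}(n))$, so $0$-EXPSPACE is PSPACE. The class TOWER allows a tower of exponentials of elementary height, and hardness for it is under elementary reductions [19].

## 2. Selective Receive

A mailbox is a word over a finite set $\Sigma$ of messages, with the oldest message on the left. The send $!a$ appends $a$.

**Definition 1 (Receive form).** A *pattern* is a non-empty subset of $\Sigma$. A *form* is a non-empty list $(U_1,\dots,U_k)$ of pairwise disjoint patterns, called its *clauses*. Executing the form deletes the leftmost message that lies in $U_1\cup\dots\cup U_k$ and reports which clause contains it. If there is no such message, the form blocks. A form is *blind* if $k=1$, and is then written $?U_1$.

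Overlapping clauses of an Erlang receive are made disjoint by their textual priority. A clause whose continuation depends on a variable bound by the match counts as several clauses. Thus blindness requires that the next control state does not depend on the message taken.

**Example 1 (A persistent false alarm).** The following program is in the language of [10], where `choice` calls one of its arguments non-deterministically.

```erlang
letrec sink = fun() -> receive _ -> receive b -> crit1 end end.
in S = spawn(sink),
   choice(fun() -> (send(S,a), send(S,b)),
          fun() -> (send(S,b), send(S,a), crit2)).
```

Both receives are blind. In the first branch the sink discards `a` and reaches `crit1`. In the second it discards `b` and blocks, while the main process reaches `crit2`. So the two locations are mutually exclusive.

No choice of abstractions lets the method of [10] prove this. The generated ACS contains an abstraction of every step of every execution [10, Appendix C], and the two executions agree up to the spawn. Fire the rules that abstract the main process in the second execution, and then those that abstract the sink in the first. The former send the abstractions of `b` and `a`, and the latter consume the abstractions of `a` and `b`. With counters for mailboxes this is a run, and it covers both locations. Refining the basic domains, as proposed in [10, §7], therefore cannot remove the alarm.

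## 3. Ordered Actor Communicating Systems

We keep the mailboxes of finitely many distinguished processes exact, and treat all other processes as in [10].

**Definition 2 (Ordered ACS).** An *ordered ACS* has finite, disjoint sets of pid-classes, control states and messages. Each class is of one of two kinds.

- A *server* consists of one process, whose mailbox is a word.
- A *pool* $\iota$ consists of any number of processes. It is described by counters $(\iota,q)$ for its processes in state $q$, and counters $(\iota,m)$ for its pending copies of message $m$.

There are finitely many rules. Each takes a process of a given class from a given state to a new state, with one of these effects:

- none;
- sending a message to a class;
- spawning a process in a given state of a pool;
- in a pool, consuming a given message;
- in a server, executing a form, with one new state specified for each clause.

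Initially there are no messages, each server is in a specified state, and the pools contain a specified list of processes. The system is *blind* if all its forms are blind.

An ACS with the semantics of [10] is an ordered ACS without servers. The *VAS semantics* of an ordered ACS treats servers as pools: a form may consume any pending message of any of its clauses, and continues with that clause.

*Coverability* takes a list, possibly with repetitions, of pairs $(\iota,q)$ and of pool messages $(\iota,m)$. It asks whether some reachable configuration contains all of them. It expresses both reaching an error location and violating mutual exclusion.

**Definition 3 (Mailbox machine).** A *mailbox machine* is an ordered ACS with one server and no pools. Coverability for it asks whether a state $f$ is reachable. *Reachability* asks whether $f$ is reachable with an empty mailbox.

Let $\mathcal F$ be a set of forms over $\Sigma$. An *$\mathcal F$-machine* uses only messages of $\Sigma$ and forms of $\mathcal F$. An *$\mathcal F$-machine with counters* may also use messages $c\notin\Sigma$ and the forms $?\{c\}$.

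**Definition 4 (Rank).** Let $H$ be a family of patterns. A *conflict* of $H$ is a tuple $(a,b,U,V)$ with $U,V\in H$ and
$$a,b\in U,\qquad b\in V,\qquad a\notin V.$$
A *ladder* is a sequence of conflicts $(a_i,b_i,U_i,V_i)_{1\le i\le r}$ such that
$$a_j,b_j\notin U_i\cup V_i\qquad\text{whenever } i<j.$$
The *rank* of $H$ is the greatest length of a ladder. The rank of a blind ordered ACS is that of the family of all sets $\{\iota\}\times U$ such that server $\iota$ uses $?U$.

The $2r$ messages of a ladder are distinct, and so are its $2r$ patterns. A pattern that meets no other pattern occurs in no conflict. In particular, counters do not affect the rank.

**Example 2.**

1. A family has rank $0$ exactly when its distinct patterns are disjoint.
2. The patterns `_` and `b` of Example 1 have rank $1$.
3. The patterns `{t,_}` and `{t,b}` for $r$ different tags `t` have rank $r$, given at least two payloads.
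4. The chain $\{1\}\subset\{1,2\}\subset\dots\subset\{1,\dots,m\}$ has rank $\lfloor m/2\rfloor$. Take $b_i=2i-1$, $a_i=2i$, $V_i=\{1,\dots,2i-1\}$ and $U_i=\{1,\dots,2i\}$.

**Lemma 1.** *Coverability for a blind ordered ACS reduces in polynomial time to coverability for a blind mailbox machine of the same rank.*

*Proof.* The machine uses the pairs $(\iota,q)$ and $(\iota,m)$ as messages. It sends one pair $(\iota,q)$ for each initial process and enters a hub state.

A rule of class $\iota$ from $q$ to $q'$ becomes a path from the hub to itself. The path executes $?\{(\iota,q)\}$, then the effect of the rule, and then $!(\iota,q')$. Sends and spawns become sends of the appropriate pair. A pool's receive becomes $?\{(\iota,m)\}$, and a server's receive becomes $?(\{\iota\}\times U)$. A further path from the hub to $f$ consumes the pairs of the target.

At the hub, the projection of the mailbox to the messages of a server is that server's mailbox. The multiplicities of the other pairs give the rest of the configuration. Each added singleton pattern meets no other pattern, so the rank is unchanged. ∎

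## 4. Deciding Coverability

An extra message never disables a sequence of blind receives. We prove this for slightly more general mailboxes, which the complexity analysis needs.

Give each message $a$ a *permanent* copy $\hat a$ that matches the same patterns. If the leftmost match of a receive is permanent, the receive succeeds and deletes nothing. Sends append only ordinary messages.

**Lemma 2 (Monotonicity).** *Let $w\sqsubseteq w'$. If a send or a blind receive takes $w$ to $w_1$, then it takes $w'$ to a word $w_1'$ with $w_1\sqsubseteq w_1'$.*

*Proof.* This is clear for a send. For $?U$, fix an embedding $e$ of $w$ into $w'$, and let $i$ be the first matching position of $w$. Position $e(i)$ of $w'$ matches, so $w'$ has a first matching position $i'\le e(i)$.

If $i'=e(i)$, both letters are deleted or both are kept. If $i'<e(i)$, then $i'$ is outside the image of $e$, because a preimage would be a match before $i$. In both cases $e$ restricts to an embedding of $w_1$ into $w_1'$. ∎

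By Higman's lemma, blind machines are therefore well-structured transition systems [11]. The general bounds for the subword order are hyper-Ackermannian [20]. The rank gives much smaller ones.

**Theorem 1 (Upper bounds).** *Fix $r\ge0$.*

1. *Coverability for blind ordered ACS of rank at most $r$ is in $(r+1)$-EXPSPACE. A positive instance of size $n$ has a covering run of length at most $\exp_{r+2}(\mathrm{poly}(n))$.*
2. *For blind mailbox machines of rank at most $r$ over a fixed set of messages, coverability is in NL if $r=0$, and in $(r-1)$-EXPSPACE if $r\ge1$.*
3. *Coverability for all blind ordered ACS is in TOWER.*

The proof is in Appendix A.

## 5. Building Queues from Blind Receives

Fix a conflict $(a,b,U,V)$. Encode the bit $0$ by $abba$ and the bit $1$ by $baab$. To write a bit, send its code. To read a guessed bit, execute $?U$ for each $a$ of its code and $?V$ for each $b$:
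$$
\begin{aligned}
\mathsf{write}(0)&={!a};\,{!b};\,{!b};\,{!a} &\qquad \mathsf{read}(0)&={?U};\,{?V};\,{?V};\,{?U}\\
\mathsf{write}(1)&={!b};\,{!a};\,{!a};\,{!b} &\qquad \mathsf{read}(1)&={?V};\,{?U};\,{?U};\,{?V}.
\end{aligned}
$$

A sequence of these operations is *balanced* if it has as many reads as writes. It is *correct* if it can be executed on an initially empty perfect FIFO queue, where $\mathsf{read}(x)$ requires $x$ at the head.

**Lemma 3 (Queue).** *A balanced sequence is executable from the empty mailbox if and only if it is correct.*

*Proof.* Suppose the mailbox holds the code of the queue. A write preserves this property. So does a read of the bit at the head, because each of its four receives removes the oldest message. Hence correct sequences are executable.

Conversely, take an execution of a balanced sequence. It has as many receives as sends, so every message is removed. Only $?U$ can remove an $a$, and there are exactly as many operations $?U$ as operations $!a$. Thus **every $?U$ removes an $a$**.

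Suppose some read is incorrect, and consider the first one. Before it, the mailbox holds the code of the queue. The queue is non-empty, since the read can be executed. There are two cases.

- The read is $\mathsf{read}(0)$ and the mailbox begins with $baab$. Then the first $?U$ removes a $b$.
- The read is $\mathsf{read}(1)$ and the mailbox begins with $abba$. Then $?V$ turns this prefix into $aba$, the first $?U$ turns it into $ba$, and the second $?U$ removes a $b$.

Both cases are impossible. ∎

A ladder of length $r$ provides $r$ such queues within one mailbox. The $i$-th queue will enforce the balance of the $(i+1)$-st.

**Theorem 2 (Lower bounds).** *Let $\mathcal F$ be any fixed set of blind forms of rank $r\ge1$.*

1. *Coverability for $\mathcal F$-machines with counters is $(r+1)$-EXPSPACE-hard. There are positive instances of size $\mathrm{poly}(n)$ whose covering runs all have length at least $\exp_{r+2}(n)$.*
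2. *Coverability for $\mathcal F$-machines is $(r-1)$-EXPSPACE-hard.*

*Both reductions take polynomial time. When the forms are part of the input, coverability for blind mailbox machines is TOWER-hard.*

The proof is in Appendix B.

## 6. Classifying Receive Forms

Say that the VAS semantics is *exact* for $\mathcal F$ if, on every $\mathcal F$-machine, it reaches the same control states as the ordered semantics.

**Theorem 3 (Classification).** *Let $\mathcal F$ be a fixed set of forms over a finite set of messages.*

1. *Suppose $\mathcal F$ is blind of rank $0$. Then the VAS semantics is exact and reachability is decidable. Coverability is EXPSPACE-complete with counters and NL-complete without.*
2. *Suppose $\mathcal F$ is blind of rank $r\ge1$. Then the VAS semantics is not exact and reachability is undecidable. Coverability is $(r+1)$-EXPSPACE-complete with counters and $(r-1)$-EXPSPACE-complete without.*
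3. *Suppose some form of $\mathcal F$ is not blind. Then the VAS semantics is not exact, and coverability and reachability are undecidable.*

*The statements about exactness and decidability hold both with and without counters.*

*Proof.* (1) Distinct patterns are disjoint. In both semantics, $?U$ is therefore enabled exactly when more messages of $U$ have been sent than operations $?U$ executed. This gives exactness. It also reduces reachability to VAS reachability, which is decidable [17]: use one counter per pattern and one for the unmatched messages. Theorem 1 gives the upper bounds for coverability. The lower bounds are those of VAS coverability [16] and of graph reachability.

(2) The bounds for coverability are Theorems 1 and 2. Take a conflict $(a,b,U,V)$. The sequence $!b;\,!a;\,?U;\,?V$ blocks on an ordered mailbox but is executable in the VAS semantics.

It is undecidable whether a finite automaton with one perfect queue of bits reaches a given state with an empty queue [7]. Replace its queue operations by $\mathsf{write}$ and $\mathsf{read}$. Any run that ends with an empty queue, or with an empty mailbox, is balanced. By Lemma 3 the replacement preserves the answer.

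(3) Choose $a$ and $b$ in different clauses of one form. After $!a;\,!b$, only the VAS semantics can take the clause of $b$. On words over $\{a,b\}$, the form removes and identifies the head of a perfect queue, so both problems are undecidable [7]. ∎

The method of [10] produces a VAS in polynomial time. Even with far more time, such a translation cannot be exact on blind systems.

**Corollary 1.** *Coverability for blind ordered ACS is TOWER-complete. For $r\ge1$, no algorithm running in time $\exp_{r-1}(\mathrm{poly}(n))$ maps all its instances of rank $r$ to VAS coverability instances with the same answer. No elementary-time algorithm does so for all ranks.*

*Proof.* Completeness follows from Theorems 1 and 2. Composing such a translation with Rackoff's algorithm [18] would put an $(r+1)$-EXPSPACE-hard problem in $r$-EXPSPACE, contrary to the space hierarchy theorem. An elementary-time translation would meet the excluded time bound for some $r$. ∎

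The whole hierarchy already appears with the simplest overlapping patterns.

**Corollary 2 (Wildcards).** *Fix $w\ge0$. Consider blind ordered ACS in which every pattern is a singleton or the set of all messages, and at most $w$ servers use the latter. Coverability for these systems is $(w+1)$-EXPSPACE-complete.*

*Proof.* The patterns $U_i$ of a ladder are distinct and are not singletons. So the rank is at most $w$, and Theorem 1 applies.

Hardness for $w=0$ is due to Lipton [16]. For $w\ge1$, apply Theorem 2 to the patterns $U_i=\{a_i,b_i\}$ and $V_i=\{b_i\}$ on $2w$ distinct messages. Let a main server run the resulting machine and hold its counters, but send $a_i$ and $b_i$ to a separate server $i$.

To execute $?U_i$ or $?V_i$, the main server sends a command to server $i$ and waits for an acknowledgement. Server $i$ receives the command by name, executes the wildcard or $?\{b_i\}$ accordingly, and acknowledges. Whenever it executes the wildcard, its mailbox contains only $a_i$ and $b_i$, so the wildcard acts as $?U_i$. ∎

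**Remark 1.** With one pool, the lower bound of Theorem 2(1) needs only three messages beyond $\Sigma$. We use the complementary encoding of Hopcroft and Pansiot [12].

Number the counters $1,\dots,g$. To increment counter $j$, spawn a worker that consumes $j$ copies of $x$ and $g-j$ copies of $y$, sends $\mathit{ack}$ to the server, and stops. To decrement counter $j$, send those $g$ messages to the pool and wait for $\mathit{ack}$.

When the $t$-th acknowledgement is sent, at most $tg$ messages have gone to the pool. The $t$ workers that have acknowledged must have consumed all of them. Counting copies of $x$ shows, by induction on $t$, that the $t$-th worker belongs to the requested counter.

## 7. Limitations and Extensions

**Limitations.** Only finitely many mailboxes are ordered. Processes created in unbounded numbers are still abstracted as in [10]. Blindness is also a real restriction: the `stutter` program of [10, §7] branches on a received value, and is outside the class that we decide exactly. The classification concerns all machines over a set of forms, so individual machines may be much easier. We have not implemented the algorithm.

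**Extensions.** Every ordered ACS has a blind over-approximation. Replace each form $(U_1,\dots,U_k)$ by a non-deterministic choice among $?U_1,\dots,?U_k$. This is sound, because the oldest message of the union is also the oldest message of its own clause. The VAS semantics is unchanged by the replacement. Theorem 1 thus gives a decidable semantics that is always at least as precise as the VAS semantics, and is strictly more precise on Example 1.

We leave open the complexity of termination, and the decidability of LTL model checking, at positive rank.

## 8. Related Work

**Actor Models.** ACS and their VAS semantics are due to D'Osualdo, Kochems and Ong [10]. Kochems and Ong [13] improve precision in another direction, by admitting restricted call stacks. De Boer, Jaghoori, Laneve and Zavattaro [5] obtain decidable fragments of an actor language by restricting the actors' state and their creation.

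**Ordered Channels.** Perfect FIFO channels make verification undecidable [7]. Message loss restores decidability [1], at hyper-Ackermannian cost [8]. Other approaches restrict the words that may be sent [6] or the communication topology [9]. Our mailboxes are reliable, with unrestricted contents and topology, and we restrict what a receive observes. The rule of serving the oldest compatible item also appears in the probabilistic theory of first-come-first-served matching [2]. We know of no earlier study of coverability for blind receives.

**Complexity Bounds.** Our upper bound extends Rackoff's induction [18], whose bound for VAS was sharpened by Künnemann et al. [14]. Our lower bound starts from Lipton's counters [16], in the form recorded by Atig et al. [3]. Using each storage level to count out the next goes back to Stockmeyer [21], and Lazić et al. [15] apply this idea to nets with data. Baumann et al. [4] lift Lipton's construction by one exponential for recursive threads. The code words $abba$ and $baab$ are the familiar Thue–Morse blocks.

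**Conclusion.** For a fixed set of receive constructs, mailbox order can be kept in safety verification exactly when all of them are blind. Keeping it is free when distinct patterns are disjoint, and otherwise costs one exponential for each unit of rank.

## References

1. P. A. Abdulla and B. Jonsson. Verifying programs with unreliable channels. *Inf. Comput.* 127(2), 1996.
2. I. Adan and G. Weiss. Exact FCFS matching rates for two infinite multitype sequences. *Oper. Res.* 60(2), 2012.
3. M. F. Atig, R. Meyer, S. Muskalla and P. Saivasan. On the upward/downward closures of Petri nets. *MFCS*, 2017. Numbering follows arXiv:1701.02927.
4. P. Baumann, R. Majumdar, R. S. Thinniyam and G. Zetzsche. The complexity of bounded context switching with dynamic thread creation. *ICALP*, 2020.
5. F. de Boer, M. Jaghoori, C. Laneve and G. Zavattaro. Decidability problems for actor systems. *LMCS* 10(4), 2014.
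6. B. Bollig, A. Finkel and A. Suresh. Bounded reachability problems are decidable in FIFO machines. *CONCUR*, 2020.
7. D. Brand and P. Zafiropulo. On communicating finite-state machines. *J. ACM* 30(2), 1983.
8. P. Chambart and Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. *LICS*, 2008.
9. L. Clemente, F. Herbreteau and G. Sutre. Decidable topologies for communicating automata with FIFO and bag channels. *CONCUR*, 2014.
10. E. D'Osualdo, J. Kochems and C.-H. L. Ong. Automatic verification of Erlang-style concurrency. *SAS*, 2013. Numbering follows arXiv:1303.2201.
11. A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theor. Comput. Sci.* 256, 2001.
12. J. Hopcroft and J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theor. Comput. Sci.* 8, 1979.
13. J. Kochems and C.-H. L. Ong. Safety verification of asynchronous pushdown systems with shaped stacks. *CONCUR*, 2013.
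14. M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks and K. Węgrzycki. Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. *ICALP*, 2023.
15. R. Lazić, T. Newcomb, J. Ouaknine, A. W. Roscoe and J. Worrell. Nets with tokens which carry data. *Fundam. Inform.* 88(3), 2008.
16. R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
17. E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM J. Comput.* 13(3), 1984.
18. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
19. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1), 2016.
20. S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. *ICALP*, 2011.
21. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

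## Appendix A. Proof of Theorem 1

By Lemma 1 it suffices to treat a blind mailbox machine. Let it have states $Q$, messages $\Sigma$, patterns $H$ and target state $f$. Put
$$d=\max(2,|\Sigma|,|H|),\qquad n=\max(d,|Q|).$$

Mailboxes may contain permanent messages. Let $\operatorname{dist}(q,w)$ be the least number of steps from $(q,w)$ to state $f$, or $\infty$ if there is no such run. By Lemma 2,
$$w\sqsubseteq w'\ \Longrightarrow\ \operatorname{dist}(q,w')\le \operatorname{dist}(q,w).\tag{1}$$

For $S\subseteq\Sigma$, call a word *$S$-saturated* if it contains $\hat a$ for every $a\in S$. Every step preserves this property. Let $\ell(S)$ be the supremum of the finite values $\operatorname{dist}(q,w)$ over all states $q$ and all $S$-saturated words $w$.

**Lemma 4 (Abundant messages).** *Let $T\subseteq\Sigma$ and $\ell(S\cup T)\le L<\infty$. Suppose $w$ is $S$-saturated and contains at least $L$ ordinary copies of each $a\in T$. If $\operatorname{dist}(q,w)$ is finite, it is at most $L$.*

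*Proof.* Let $z$ list the letters $\hat a$ for $a\in T$. By (1), $\operatorname{dist}(q,wz)$ is finite. So there is a run of at most $L$ steps from $(q,wz)$ to $f$.

Before each step of this run, fewer than $L$ messages have been deleted. Hence an ordinary copy of each $a\in T$ still precedes $z$, and no receive has its first match in $z$. Erasing $z$ from every configuration gives a run of the same length from $(q,w)$. ∎

**Views.** Fix $S$, and let $H_S=\{U\in H: U\cap S=\emptyset\}$. The *type* of a message $a$ is the set $\{U\in H_S:a\in U\}$. For $v\in\Sigma^*$ and $U\in H_S$, form $v_U$ by erasing the letters outside $U$ and replacing each remaining letter by its type. The *$S$-view* of $v$ is the tuple $(v_U)_{U\in H_S}$.

**Lemma 5 (Views suffice).** *Let $u$ be $S$-saturated. If $v,v'\in\Sigma^*$ have the same $S$-view, then $\operatorname{dist}(q,uv)=\operatorname{dist}(q,uv')$.*

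*Proof.* We show that $u$ and the view of $v$ determine whether an operation is enabled on $uv$, and also determine the new prefix and the new view. The two configurations then admit the same sequences of rules.

- A send $!a$ appends the type of $a$ to each $v_U$ with $a\in U$.
- A receive with a match in $u$ is enabled and acts on $u$ alone.
- A receive $?U$ with no match in $u$ has $U\in H_S$, since $u$ is $S$-saturated. It is enabled exactly when $v_U$ is non-empty. Let $\theta$ be the first entry of $v_U$. Every message of type $\theta$ lies in $U$, so the message removed is the first one of type $\theta$ in $v$. Thus the first $\theta$ is deleted from $v_V$ for each $V\in\theta$, and the other components are unchanged. ∎

A *block* of a word is a maximal factor consisting of one repeated symbol. Call $v$ *$k$-mixed* if some conflict $(a,b,U,V)$ of $H_S$ has at least $k$ copies of $a$ and at least $k$ copies of $b$ in $v$.

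**Lemma 6 (Few blocks).** *If $k\ge1$ and $v$ is not $k$-mixed, then every $v_U$ has at most $2dk$ blocks.*

*Proof.* Two messages of $U$ with different types are separated by a pattern of $H_S$, so they form a conflict in one of the two orders. Hence all messages of $U$ that occur at least $k$ times have the same type. The others contribute at most $d(k-1)$ entries to $v_U$. There are therefore at most $2d(k-1)+1\le2dk$ blocks. ∎

Define
$$k_0=1,\qquad B(r,j)=n^{(8d^2k_r)^j},\qquad k_{r+1}=B(r,d).$$

**Lemma 7 (Short runs).** *If $H_S$ has rank at most $r$ and $|\Sigma\setminus S|\le j$, then $\ell(S)\le B(r,j)$.*

*Proof.* We use induction on $r$, and within it induction on $j$. If $S=\Sigma$, every receive is always enabled, so $\ell(S)<n\le B(r,j)$.

Otherwise $j\ge1$. Put $K=B(r,j-1)$ and $k=k_r$. Removing patterns does not increase the rank, so the inner induction gives
$$\ell(S\cup\{a\})\le K\qquad\text{for every } a\notin S.\tag{2}$$

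A conflict $(a,b,U,V)$ of $H_S$ can be appended to any ladder of $H_{S\cup\{a,b\}}$, whose patterns avoid $a$ and $b$. So if such a conflict exists, then $r\ge1$ and $H_{S\cup\{a,b\}}$ has rank at most $r-1$. The outer induction gives
$$\ell(S\cup\{a,b\})\le B(r-1,d)=k\qquad\text{for every conflict }(a,b,U,V)\text{ of }H_S.\tag{3}$$

Take a shortest run to $f$, of length $D$, from a configuration $(q,w)$ with $w$ being $S$-saturated. Write its configuration at time $t$ as $(q_t,u_tv_t)$, where $u_t$ is what remains of $w$ and $v_t$ is what remains of the messages sent during the run. This configuration has distance $D-t$.

*The pairs $(q_t,\ S\text{-view of }v_t)$ are pairwise distinct.* Suppose those at times $t<t'$ coincide. Since $u_{t'}\sqsubseteq u_t$, Lemma 5 and (1) give
$$D-t=\operatorname{dist}(q_t,u_tv_{t'})\le\operatorname{dist}(q_{t'},u_{t'}v_{t'})=D-t',$$
which is false.

*Few such pairs can occur while $D-t>\max(K,k)$.* At such a time, Lemma 4 and (2) show that each $a\notin S$ occurs fewer than $K$ times in $v_t$. Lemma 4 and (3) show that $v_t$ is not $k$-mixed. By Lemma 6, each component of the view has at most $2dk$ blocks.

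A block has one of at most $d$ types and a length below $dK$. Padding with empty blocks, there are at most $(d^2K)^{2dk}$ possibilities for each of at most $d$ components. Since $K\ge n\ge d\ge2$, we obtain
$$D\le\max(K,k)+n(d^2K)^{2d^2k}\le2K^{6d^2k+1}\le K^{8d^2k}=B(r,j).\qquad∎$$

**The algorithm.** Let $H$ have rank at most $r$, and take $S=\emptyset$. By Lemma 7, a shortest covering run from the empty mailbox has length $D\le k_{r+1}$.

Guess this run step by step. Store only the control state and the $\emptyset$-view of the mailbox, writing each block as a type and a length in binary. The proof of Lemma 5, with $u$ empty, shows how to perform each step exactly on this representation.

While $D-t>k_r$, Lemma 4 and (3) show that the mailbox is not $k_r$-mixed. Each component then has at most $2dk_r$ blocks. This bound also holds at time $0$. At most $k_r+1$ steps follow the last of these times, and each step adds at most one block to a component. So no component ever has more than $3dk_r$ blocks.

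Each block takes $O(\log k_{r+1})$ bits. The algorithm therefore needs non-deterministic space $O(s_r)$, where
$$s_r=(8d^2k_r)^{d+1}\log_2 n,\qquad\text{and}\qquad k_{r+1}\le2^{s_r}.$$
Savitch's theorem makes it deterministic in space $O(s_r^2)$. It remains to estimate these quantities.

1. For fixed $r$, functions of the form $\exp_{r+1}(\mathrm{poly}(n))$ absorb polynomial factors and polynomial powers. Induction from $k_0=1$ gives $s_r\le\exp_{r+1}(\mathrm{poly}(n))$ and $k_{r+1}\le\exp_{r+2}(\mathrm{poly}(n))$.
2. If $\Sigma$ is fixed, then $d$ is bounded by a constant. So $s_0=O(\log n)$ and $k_1=\mathrm{poly}(n)$. Induction gives $k_r,s_r\le\exp_{r-1}(\mathrm{poly}(n))$ for $r\ge1$.
3. In general we may take $r=d\le n$. The number $\max(n,k_{i+1})$ is bounded by a fixed elementary function of $\max(n,k_i)$. So $s_r$ is at most a tower of exponentials of height $O(n)$. ∎

## Appendix B. Proof of Theorem 2

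Fix a ladder $(a_i,b_i,U_i,V_i)_{1\le i\le r}$. Let $\mathsf{write}_i$ and $\mathsf{read}_i$ be the operations of Section 5 for the $i$-th conflict. We say that they, and the messages $a_i,b_i$, have *level* $i$.

Our machines use only these operations and counters. Counter messages match no pattern of the ladder, and counter receives match no message of the ladder. The counters therefore behave as ordinary counters, and we omit them when discussing the queues.

A receive of level $i$ matches no message of a higher level, but it may match messages of lower levels. The next lemma controls this interference.

**Lemma 8 (Several queues).** *Let $\sigma$ be a sequence of reads and writes, and let $\sigma_i$ be its projection to level $i$.*

1. *If $\sigma$ is executable from the empty mailbox and $\sigma_1,\dots,\sigma_i$ are balanced, then $\sigma_i$ is correct.*
2. *Suppose all $\sigma_i$ are correct. Suppose also that, whenever a bit is read, it was written before all bits then present in the queues of lower levels. Then $\sigma$ is executable from the empty mailbox.*

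*Proof.* (1) We show by induction on $j\le i$ that the receives of level $j$ remove exactly the messages of level $j$. They match no message of a higher level. All messages of lower levels are removed by receives of their own level. So the receives of level $j$ remove only messages of level $j$, and by balance they remove all of them.

Each receive of level $i$ thus removes the oldest matching message of level $i$. Hence $\sigma_i$ is executable on a mailbox of its own, and Lemma 3 applies.

(2) Inductively, the messages of each level spell the code of that level's queue. During a read at level $i$, the oldest message of level $i$ matches the next receive. It precedes all messages of lower levels, and messages of higher levels do not match. So it is the message removed. ∎

**The innermost loop.** We need a program $\mathsf{Loop}_0(X)$ that executes a body $X$ exactly $N_0$ times. Without counters, take $N_0=n$ and write out $n$ copies of $X$.

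With counters, take $N_0=2^{2^n}$ and use the following result of Lipton [16]; see [3, Lemma 6 and its proof].

> Given $n$ in unary, one can construct in polynomial time a non-deterministic finite-control program with counter increments, blocking decrements and one marked instruction, such that the program has a halting run from zero counters, and every such run executes the marked instruction exactly $2^{2^n}$ times.

Replace the marked instruction by $X$. Each occurrence of $\mathsf{Loop}_0$ below gets fresh counters and is entered only once.

**The outer loops.** Fix a finite alphabet $\Gamma\supseteq\{0,1,\#\}$. Extend reads and writes to $\Gamma$ by a binary code of fixed length. A *sweeper* of level $i$ is a finite-control program whose operations of level $i$ occur in pairs $\mathsf{read}_i(x);\mathsf{write}_i(y)$. It uses no counters and no operations of lower levels.

Put $N_i=2^{N_{i-1}}$. For a sweeper $Y$ of level $i$, define
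$$
\begin{aligned}
\mathsf{Run}_i(Y)={}&\mathsf{Loop}_{i-1}(\mathsf{write}_i(0));\ \mathsf{write}_i(\#);\\
&Y;\\
&\mathsf{Loop}_{i-1}(\mathsf{read}_i(0));\ \mathsf{read}_i(\#).
\end{aligned}
$$
For a body $X$ that is empty or is one operation of level $i+1$, let $\mathsf{Loop}_i(X)=\mathsf{Run}_i(\mathsf{Count}_i(X))$. Here $\mathsf{Count}_i(X)$ is the following sweeper, with the carry $c$ kept in the finite control.

```text
repeat
    X;  c := 1;
    any number of times:
        choose x in {0,1};
        read_i(x);  write_i(x xor c);  c := x and c
    read_i(#);  write_i(#)
until c = 1
```

On a perfect queue holding $0^N\#$, each round increments an $N$-bit number, least significant bit first. The program ends at the first overflow. It thus executes $X$ exactly $2^N$ times and leaves $0^N\#$.

Call a run of a program *complete* if it reaches the end of the program.

**Lemma 9 (Simulation).** *Let $Y$ be a sweeper of level $r$, and put $N=N_{r-1}$. The paths through $Y$ taken by complete runs of $\mathsf{Run}_r(Y)$ from the empty mailbox are exactly the complete runs of $Y$ on a perfect queue from $0^N\#$ to $0^N\#$.*

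*Proof.* Take a complete run of $\mathsf{Run}_r(Y)$. We prove the following by induction on $i=1,\dots,r$:

- the projection to level $i$ is balanced and correct;
- every occurrence of $\mathsf{Run}_i$ starts with an empty queue of level $i$.

Every occurrence of $\mathsf{Loop}_{i-1}$ executes its body exactly $N_{i-1}$ times. For $i=1$ this is the defining property of $\mathsf{Loop}_0$. For $i>1$ it follows from the induction hypothesis, which shows that $\mathsf{Count}_{i-1}$ runs on a perfect queue holding $0^{N_{i-2}}\#$.

So each occurrence of $\mathsf{Run}_i$ writes $N_{i-1}+1$ symbols in its first line and reads as many in its last line. Its sweeper reads and writes equally often. Each occurrence is therefore balanced at level $i$.

These occurrences are executed one after another and contain all operations of level $i$. Hence the whole projection is balanced, and it is correct by Lemma 8(1). Since each occurrence is balanced, the queue is empty between occurrences. This completes the induction. At level $r$ it shows that $Y$ runs on a perfect queue from $0^N\#$ to $0^N\#$.

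Conversely, extend such a run of $Y$ by executing all the loops on perfect queues. We check the hypothesis of Lemma 8(2) for a read of level $i$. Queues of lower levels are non-empty only within an occurrence of $\mathsf{Loop}_{i-1}$. If the read lies within such an occurrence, that occurrence is in the last line of $\mathsf{Run}_i$. It starts with the lower queues empty, and it writes nothing at level $i$. So the bit being read was written before every bit in the lower queues, as required. ∎

**The reductions.** Take a deterministic Turing machine and an input $x$. There is a sweeper $Y_x$, constructible in polynomial time, that works as follows on a perfect queue holding $0^N\#$ with $N>|x|$.

1. Its first pass writes the initial configuration.
2. Each further pass replaces the configuration by its successor. A move of the head to the left is guessed one cell in advance and then checked.
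3. A last pass checks for the accepting state and restores $0^N\#$.

By Lemma 9, $\mathsf{Run}_r(Y_x)$ has a complete run exactly when the Turing machine accepts $x$ within $N_{r-1}$ cells. Each level uses two copies of the loop below it, so this machine has size $2^r\cdot\mathrm{poly}(n+|x|+r)$.

With counters, $N_{r-1}=\exp_{r+1}(n)$. Without them, $N_{r-1}=\exp_{r-1}(n)$. For fixed $r$, taking $n$ to be a suitable polynomial in $|x|$ proves both hardness claims.

With counters, the machine $\mathsf{Loop}_r$ with empty body has a complete run, and every complete run has $N_r=\exp_{r+2}(n)$ rounds. This proves the claim about lengths.

Finally, every problem in TOWER is decided in space $\exp_{h(|x|)}(|x|+2)$ for some elementary function $h$ [19, §3.1.1]. Use the construction without counters, with $n=|x|+2$, $r=h(|x|)+1$, $U_i=\{a_i,b_i\}$ and $V_i=\{b_i\}$. This reduction takes elementary time, which proves TOWER-hardness. ∎
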